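# Between Random Permutations and Random Unitaries: A Transition in the Speed-Up of Open-Loop Quantum Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $D$-level system under efficient continuous measurement of $J_z$, random unitary controls give a speed-up of order $D$, and random permutations give one of order $D^2$. We determine the large-$D$ speed-up when a fraction $\eta$ of the permutations is replaced by random unitaries, a model that also describes a known misalignment of the detector. We take the limit of frequent controls, start from the maximally mixed state, and measure speed by the long-time decay of the mean log-infidelity. For fixed $0<\eta<2/3$ the speed-up scales as $D^{2-\eta/(2-2\eta)}$. It scales as $D\ln D$ at $\eta=2/3$ and as $D$ above, and we find all three prefactors. The quadratic speed-up survives if and only if $\eta=O(1/\ln D)$.

---

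Unitary feedback can increase the rate at which a continuous measurement produces a pure state [1]. Combes, Wiseman and Scott [2] showed that much of this gain is available from random open-loop controls, provided that the measurement record is filtered. They analysed two strategies. Haar-random unitaries give a speed-up linear in the dimension $D$. Random permutations of the measurement basis give a speed-up $S$ of the log-infidelity obeying

$$\frac{D}{D-1}\,\aleph\le S\le2\aleph,\qquad \aleph=\frac{D(D+1)}{12}.\tag{1}$$

The second strategy was later extended to registers of qubits [3].

The extra factor of $D$ in Eq. (1) is derived for observables that all commute. How nearly must they commute, and how does $D^2$ turn into $D$ when they do not? The answer is not a weighted average of the two speed-ups, which would remain quadratic for every fixed mixture.

In this paper we solve the mixture at large $D$. The exponent of the speed-up falls continuously from 2 to 1, and reaches 1 when two thirds of the controls are Haar-random (Theorem 1). We also resolve the crossover at small error (Theorem 2). To leading order, the two bounds in Eq. (1) turn out to be the speed-ups of two different regimes of imperfect control.

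The purely Haar-random model has been solved by random-matrix methods [4]. These use the decoupling of eigenvalues from eigenvectors, which fails for a mixture. Our model is a monitored counterpart of the Rosenzweig–Porter ensemble [5]. Anomalous participation ratios have been found for monitored particles on a line, numerically and in simplified models [6]. Our exponent can be guessed from the inverse-gamma law of the Bouchaud–Mézard model of wealth exchange [7], and the small-error analysis borrows the freezing picture of the random energy model and directed polymers [8]. We know of no earlier determination of the purification rate between the two strategies.

The paper is organized as follows. We first express the speed-up through the participation ratios of two vectors. We then treat fixed $\eta$, using an exact identity obtained by giving the basis states random weights. Next we let $\eta$ vanish as $D$ grows. We close with the scope of the results.

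***Quantum Filtering.***—The monitored observable is $\check X=U^\dagger J_zU$. At each step the accumulated control $U$ is drawn afresh: from the Haar measure with probability $\eta\in(0,1]$, and uniformly from the permutations otherwise. As in Ref. [2], the steps are infinitesimal, so the filter depends only on the covariance of $\check X$. For traceless Hermitian $A$,

$$\mathbb E(\operatorname{Tr}A\check X)^2=\aleph\Big(g\sum_jA_{jj}^2+b\operatorname{Tr}A^2\Big),\qquad g=1-\eta,\quad b=\frac{\eta}{D+1}.$$

The same covariance describes a misaligned detector. Suppose it measures a known rotation of $J_z$, with a fraction $\epsilon\le D/(D+1)$ of its squared Hilbert–Schmidt norm off the diagonal. Random permutations with independent uniform phases in $\{\pm1,\pm i\}$ then give $\eta=\epsilon(D+1)/D$.

Let $\rho(0)=\mathbb 1/D$, and let $1-\Delta(t)$ be the largest eigenvalue of $\rho(t)$. Without control, $\mathrm E\ln\Delta\sim-4\gamma t$, where $\gamma$ is the measurement strength [1,2]. We therefore define

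$$S=\lim_{t\to\infty}\frac{-\mathrm E\ln\Delta(t)}{4\gamma t}.$$

From now on time is in units of $1/(2\gamma\aleph)$. Thus $S=\aleph\lambda/2$, where $\lambda=\lim_t(-\mathrm E\ln\Delta/t)$.

Put $\kappa=bD$, and let $\{E_a\}$ be an orthonormal basis of the Hermitian matrices. The linear form of the filter is $\rho\propto KK^\dagger$, with $K(0)=\mathbb 1$ and

$$dK=\Big(\sqrt g\sum_j|j\rangle\langle j|\,dW_j+\sqrt b\sum_aE_a\,dW_a-\tfrac12(g+\kappa)\,dt\Big)K.$$

The $W$'s are independent Wiener processes under a reference measure $Q$. The physical measure has density $\operatorname{Tr}KK^\dagger/D$.

It suffices to follow two vectors. Let $M=KM_0$, where $M_0$ is an independent Haar-random $D\times2$ isometry. Write $\psi,\phi$ for the columns of $M$ and $m_j$ for its rows, and set

$$n_j=m_j^\dagger m_j,\qquad G=\sum_jn_j,\qquad\omega_{jk}=\psi_j\phi_k-\psi_k\phi_j,\qquad\ell(G)=\ln\frac{G_{11}^2}{\det G}.$$

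Weighting $Q$ by the martingale $G_{11}$ gives $K$ its physical law. Given $K$, the matrix $M_0$ then has density at most $D$ with respect to Haar measure. Let $\sigma_1\ge\sigma_2$ be the top singular values of $K$. The ratios $G_{11}/\sigma_1^2$ and $\det G/(\sigma_1\sigma_2)^2$ are at most 1. They are at least the squared moduli of an entry and a minor of a rotated $M_0$, whose logarithms are integrable. Since $\Delta$ is within a factor $D$ of $\sigma_2^2/\sigma_1^2$, we get $-\mathrm E\ln\Delta=\mathrm E\,\ell(G)+O_D(1)$.

Let $\mathcal L$ be the generator under $Q$, and let $\mathcal Af=G_{11}^{-1}\mathcal L(G_{11}f)$ be the physical generator. The flag $\mathbb C\psi\subset\operatorname{span}(\psi,\phi)$ is an elliptic diffusion on a compact connected manifold. It converges to a unique stationary law, which has a density and whose averages we write $\langle\cdot\rangle$. We represent a flag by a *frame*, meaning an $M$ with $G=\mathbb 1$. At a frame put

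$$p_j=|\psi_j|^2,\quad q_j=|\phi_j|^2,\quad r_j=p_j+q_j\le1,\qquad I_p=\sum_jp_j^2,\quad I_q=\sum_jq_j^2.$$

Write $\mathcal A=\mathcal A_g+\mathcal A_b$ for the contributions of the two noises. If $\partial_j$ is the derivative along $m_j\to e^{s/2}m_j$, then

$$\mathcal A_g=2g\sum_j\big[\partial_j^2+(2p_j-1)\partial_j\big].$$

Differentiation gives

$$\begin{aligned}\partial_kp_j&=p_j(\delta_{jk}-p_k),&\mathcal A_gp_j&=0,\\ \partial_kr_j&=\delta_{jk}r_j-|m_jm_k^\dagger|^2,&\mathcal A_gq_j&=4g\Big(\sum_k|m_jm_k^\dagger|^2q_k-q_jr_j\Big).\end{aligned}\tag{2}$$

Let $\partial_A$ be the derivative along $M\to e^{sA}M$. On functions of the flag,

$$\mathcal A_b=\frac b2\sum_a\partial_{E_a}^2=\frac b2\sum_a\partial_{iE_a}^2.\tag{3}$$

Indeed, these three operators are unitarily invariant and have the same principal symbol, and the flag manifold has no nonzero invariant vector field. So $\mathcal A_b$ acts as unitary Brownian motion. On functions of $(p,q)=(p_j,q_j)$ it equals

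$$b\big[(1-Dp)\partial_p+(1-Dq)\partial_q+p(1-p)\partial_p^2-2pq\,\partial_p\partial_q+q(1-q)\partial_q^2\big].\tag{4}$$

For weights $T_j>0$ define

$$H=\sum_jT_jn_j,\quad J=\sum_jT_j^2n_j,\quad h=H_{11},\quad R=H^{-1},\quad N=R-e_1e_1^\dagger/h\succeq0.$$

Both $\mathcal A_g\ln h$ and $\mathcal A_g\ln\det H$ are bounded by an absolute constant. This is because their derivatives $\partial_j$ are numbers $x_j\in[0,1]$ summing to 1 or 2, and their derivatives $\partial_j^2$ are $x_j(1-x_j)$.

Under $Q$, at a frame, the $b$-noise gives $H$ the drift and covariance

$$b\sum_jT_j\,\mathbb 1-\kappa H,\qquad dH_{kl}\,dH_{k'l'}=b\,(2H_{kl'}H_{k'l}+J_{kl'}\delta_{k'l}+\delta_{kl'}J_{k'l})\,dt.\tag{5}$$

Let $F(H)=h\,\ell(H)$. Its derivatives satisfy $F'(H)[\mathbb 1]=\ell+2-h\operatorname{Tr}R$ and

$$F''(\mathbb 1)[A,B]=(A_{11}-A_{22})(B_{11}-B_{22})+2\operatorname{Re}A_{12}B_{21}.$$

An upper triangular congruence rescales $F$ and adds a linear term, so this determines $F''$ everywhere. Itô's formula then gives, at a frame,

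$$\mathcal LF(H)=2g\sum_jT_j^2\frac{\partial^2F}{\partial T_j^2}-\kappa F+4bh+b\sum_j\Big(T_jF'(H)[\mathbb 1]+T_j^2\,\Xi(H,m_j)\Big),\tag{6}$$

$$\Xi(H,m)=h\operatorname{Tr}R\;mRm^\dagger-2\operatorname{Re}\big[(me_1)(e_1^\dagger Nm^\dagger)\big].$$

With all $T_j=1$ this is $\mathcal A\ell(G)=8b+2g(I_p+I_q)$. Hence the limit defining $S$ exists, and

$$S/\aleph=\lambda/2=4b+g\langle I_p+I_q\rangle.\tag{7}$$

In particular $S=D/3$ at $\eta=1$.

Call a frame *generic* if all $\psi_j$ and all $\omega_{jk}$ with $j\ne k$ are nonzero. The next lemma allows test functions that are singular elsewhere.

**Lemma 1.** *(i) Let $\Phi(M)$ be smooth and plurisubharmonic near a frame. Suppose $f=\Phi-c_1\ln G_{11}-c_2\ln\det G$ depends only on the flag, with $c_1,c_2\ge0$. Then $\mathcal A_bf\ge-\kappa(c_1+2c_2)$ there.*

*(ii) Let $f$ be a bounded function of the flag, smooth at generic frames. If $\mathcal Af$ is bounded below, then $\langle\mathcal Af\rangle\le0$. If $\mathcal Af$ is bounded, then $\langle\mathcal Af\rangle=0$.*

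*Proof.* (i) The map $s\mapsto e^{sE_a}M$ is holomorphic, so $(\partial_{E_a}^2+\partial_{iE_a}^2)\Phi\ge0$. The unitary flows fix $G$. The operator $\sum_a\partial_{E_a}^2$ sends $\ln G_{11}$ to $4(D-1)$ and $\ln\det G$ to $8(D-2)$. Now use Eq. (3).

(ii) At generic frames, $\ln p_j$ and $\ln|\omega_{jk}|^2$ are nonpositive, and their drifts are bounded below by (i). So they cannot reach $-\infty$ in finite time, and the stationary process stays generic. Apply Dynkin's formula up to exit times from compact generic sets, followed by Fatou's lemma. For the last claim use $\pm f$. ∎

***First regime: A Fixed Fraction of Random Unitaries.***—By Eq. (7), a quadratic speed-up requires one of the two vectors to stay concentrated on a few basis states. Put

$$\beta=\frac{\eta}{2(1-\eta)}.$$

The intuition is that $Dp_j$ behaves like an individual's wealth in Ref. [7], with tail exponent $1+\beta$. Some population is then of order one with probability about $D^{-\beta}$. These rare events dominate the typical value $1/D$ of $I_p$ when $\beta<1$.

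**Theorem 1.** *In the model above, fix $0<\eta<1$. As $D\to\infty$,*

$$S\sim\begin{cases}\dfrac{1-\eta}{24}\,\beta^{2\beta}\,\Gamma(1-\beta)\,(1+\beta)(2+\beta+\beta^2)\;D^{2-\beta},&\eta<2/3,\\[2mm]\dfrac19\,D\ln D,&\eta=2/3,\\[2mm]\dfrac{\eta(2\eta-1)}{3(3\eta-2)}\;D,&\eta>2/3.\end{cases}$$

The difficulty is that several populations may be large at once. We remove it by choosing random weights for which the first term of Eq. (6) can be integrated by parts exactly.

Let $\alpha=\kappa/2g=\beta D/(D+1)$. Take independent $T_j$ with density

$$\frac{\alpha^{1+\alpha}}{\Gamma(1+\alpha)}\,T^{-2-\alpha}e^{-\alpha/T},$$

and write $\mathbb E$ for the average over them. They have mean 1, all negative moments, and positive moments of order below $1+\alpha$. Let $H^j,h^j,R^j$ be $H,h,R$ with $T_j$ replaced by 1. Define

$$\Psi_j=(T_j-1)\big(F'(H)-F'(H^j)\big)[\mathbb 1]+T_j^2\,\Xi(H,m_j),\qquad\chi(T,r)=T\ln(1+Tr)+r/T^2.$$

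**Lemma 2.** *At every frame, $|\Psi_j|\le c_j\,\chi(T_j,r_j)$, where $c_j=C(1+h^j)(1+\|R^j\|)^2$ and $C$ is absolute. For $0<\eta<1$ and every $D\ge2$,*

$$\lambda=4b+b\sum_j\langle\mathbb E\Psi_j\rangle.\tag{8}$$

*Proof.* Drop the subscript $j$ and put $u=T-1$. Then

$$\Psi=u^2\int_0^1F''(H^j+xun)[\mathbb 1,n]\,dx+T^2\,\Xi(H,m).\tag{9}$$

Suppose $Tr\le1$. The matrices on this segment dominate $\min(1,T)H^j$ and have first entry at most $h^j+1$. Both $F''[\mathbb 1,n]$ and $\Xi$ are $O(h\|R\|^2r)$. This gives a bound $O(c_j(T^2+T^{-2})r)$, as required.

Suppose $Tr>1$, so that $u>0$ and $R\preceq R^j$. Put $s=mR^jm^\dagger$ and $s'=p/h^j$. Then $0\le s'\le s\le1$, and

$$h=h^j(1+us'),\qquad\det H=(1+us)\det H^j,\qquad mRm^\dagger=\frac{s}{1+us}.$$

Substitution gives

$$\Psi=u\ln\frac{(1+us')^2}{1+us}+uh^j\operatorname{Tr}R^j+h\operatorname{Tr}R\,\frac{(2u+1)s-u}{1+us}-2T^2\operatorname{Re}\big[(me_1)(e_1^\dagger Nm^\dagger)\big].$$

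In modulus, the first term is at most $2T\ln(1+Tr\|R^j\|)$, and each of the next two is at most $Th^j\operatorname{Tr}R^j$. Also

$$p\;mNm^\dagger=\frac{h^js'(s-s')}{(1+us)(1+us')}\le\frac{h^j}{T^2}.$$

By Cauchy–Schwarz the last term is at most $2T(h^j\|R^j\|)^{1/2}$. This proves the bound.

For any weights, $h=\sum_kT_kp_k$, and the harmonic-mean inequality gives $\|R\|\le\sum_kr_k/T_k$. By Jensen's and Hölder's inequalities, $c_j$ therefore has a bounded moment of some order above 1. This bound is uniform in the frame, in $D$, and in $\eta$ in compact subsets of $(0,1)$. Likewise, $f=\mathbb EF(H)$ is bounded on frames.

By triangular congruence, $\mathbb EF(H)=F(G)+G_{11}f$ for general $M$. At a frame, therefore,

$$\mathcal L\,\mathbb EF(H)=8b+2g(I_p+I_q)+\mathcal Af.$$

Near a generic frame the first two derivatives of $\ell(H)$ in $M$ are bounded uniformly in the weights, because $h=\sum_jT_j|\psi_j|^2$ and $\det H=\sum_{j<k}T_jT_k|\omega_{jk}|^2$. So we may compute the left side by averaging Eq. (6). Integration by parts and homogeneity give

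$$2g\sum_j\mathbb E\,T_j^2\frac{\partial^2F}{\partial T_j^2}=\kappa\sum_j\mathbb E\,(T_j-1)\frac{\partial F}{\partial T_j}=\kappa\,\mathbb E\big(F-F'[\mathbb 1]\big).$$

Moreover $\mathbb E\,(T_j-1)F'(H^j)[\mathbb 1]=0$ by independence. The average of Eq. (6) is thus $4b+b\sum_j\mathbb E\Psi_j$. This is bounded, so $\langle\mathcal Af\rangle=0$ by Lemma 1, and Eq. (8) follows. ∎

*Proof of Theorem 1.* The function $\chi$ is concave in $r$, and $\sum_jr_j=2$. Hence

$$\sum_j\mathbb E\chi(T,r_j)\le B_D:=D\,\mathbb E\chi(T,2/D).$$

Here $B_D$ has order $D^{1-\beta}$, $\ln D$ or 1, according as $\beta<1$, $\beta=1$ or $\beta>1$. Since $c_j$ is independent of $T_j$, Eqs. (7) and (8) give

$$\lambda\le CB_D/D,\qquad\Big\langle\sum_jr_j^2\Big\rangle\le CB_D/D\to0.\tag{10}$$

These bounds are uniform for $\eta$ in compact subsets of $(0,1)$.

*Reduction to one row.* Let $\Psi^0(T_j,m_j)$ be $\Psi_j$ with $H^j$ replaced by $\mathbb 1$. It obeys $|\Psi^0|\le C\chi$. We claim that this replacement changes the sum in Eq. (8) by $o(B_D)$.

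For a large cutoff $\Lambda$, the ranges $T_j<1/\Lambda$ and $T_jr_j>\Lambda$ contribute $o_\Lambda(1)B_D$. For the second range this uses

$$\mathbb E\big[T\ln(1+Tr);\,Tr>\Lambda\big]\le Cr^\alpha\int_\Lambda^\infty t^{-1-\alpha}\ln(1+t)\,dt\tag{11}$$

and $\sum_jr_j^\alpha\le CB_D$. In the remaining range, if $\|H^j-\mathbb 1\|\le\delta\le1/2$, the matrices in Eq. (9) lie in a compact set of positive definite matrices. Then $|\Psi_j-\Psi^0|\le C_\Lambda\delta\chi$.

Finally we use the von Bahr–Esseen inequality [9]: $\mathbb E|\sum Y_k|^\nu\le2\sum\mathbb E|Y_k|^\nu$ for independent centred real variables and $1\le\nu\le2$. For $\nu$ slightly above 1 it gives $\mathbb E\|H^j-\mathbb 1\|^\nu\le C\sum_kr_k^\nu$. The right side tends to zero in mean by Eq. (10). Since the $c_j$ are uniformly integrable, the events $\|H^j-\mathbb 1\|>\delta$ contribute $o(B_D)$. Letting $D\to\infty$, $\delta\to0$ and $\Lambda\to\infty$, in that order, proves the claim.

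*The case $\beta\ge1$.* We have $F''(\mathbb 1)[\mathbb 1,\cdot\,]=0$ and $\Xi(\mathbb 1,m)=2r$. So for $(1+T)r\le\delta$, Eq. (9) gives

$$\Psi^0=2T^2r+O(\delta)(1+T)^2r.$$

These errors sum to $O(\delta B_D)$. By Eq. (11), the complementary range contributes at most $C_\delta\langle\sum_jr_j^\alpha\rangle=o(B_D)$.

If $\beta>1$, the sum in Eq. (8) therefore tends to $\lim4\,\mathbb ET^2=4\beta/(\beta-1)$. This gives the third formula.

If $\beta=1$, then $\alpha=1-1/(D+1)$, and the main term is

$$(2+o(1))\Big\langle\sum_jr_j\int_1^{1/r_j}T^{-\alpha}\,dT\Big\rangle+O_\delta(1).$$

By concavity the average is at most $(2+o(1))\ln D$. By Jensen's inequality it is at least $\langle\sum_jr_j\ln(1/r_j)\rangle\ge-2\ln\langle\sum_jr_j^2/2\rangle$, which is at least $(2-o(1))\ln D$ by Eq. (10). Thus $\lambda\sim4b\ln D$, which gives the second formula.

*The case $\beta<1$.* We need the limiting law of $z=\sqrt D\,m_j$, with its components given independent uniform phases. These laws are tight, since $\langle|z|^2\rangle=2$.

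Apply Eqs. (2) and (4) to a smooth compactly supported function of $(Dp_j,Dq_j)$, using $|m_jm_k^\dagger|^2\le r_jr_k$. Up to an error $O(D^{-1}+\sum_kr_k^2)$, the result is the generator of

$$dz=\sqrt g\,z\,dW-\tfrac12(g+\eta)z\,dt+\sqrt\eta\,dW'.$$

Here $W$ is real, and $W'$ is an independent Wiener process in $\mathbb C^2$ with $|dW'_i|^2=dt$. By Eq. (10), every limit law annihilates this generator. Echeverría's theorem [10] says that a probability law annihilating the generator of a well-posed martingale problem is stationary.

Solving the linear equation shows that its only stationary law is that of $\sqrt V\xi$. Here $\xi$ is a standard complex Gaussian row, independent of

$$V=\eta\int_0^\infty e^{2\sqrt gW_s-(2g+\eta)s}\,ds.$$

Dufresne's identity [11] states that $\int_0^\infty e^{2W_s-2\nu s}ds$ has the law of $1/(2\gamma_\nu)$, with $\gamma_\nu$ a gamma variable of shape $\nu>0$. So $V$ has the law of $\beta/\gamma_{1+\beta}$, and $\mathrm EV^\beta=\beta^\beta/\Gamma(1+\beta)$.

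Let $\mathsf f(z)=F(\mathbb 1+z^\dagger z)$ and $\nabla^2=\sum_i\partial_{z_i}\partial_{\bar z_i}$. Then $\nabla^2\mathsf f=F'[\mathbb 1]+\Xi(\cdot,z)$, evaluated at $\mathbb 1+z^\dagger z$. Substituting $T=Dt$ and using dominated convergence,

$$D^\beta\,\mathbb E\Psi^0\big(T,z/\sqrt D\big)\to\frac{\beta^{1+\beta}}{\Gamma(1+\beta)}\int_0^\infty t^{-1-\beta}\,(\nabla^2\mathsf f)(\sqrt t\,z)\,dt,$$

locally uniformly in $z$. The left side is bounded by $C(1+|z|^{2\beta})+CD^{\beta-1}|z|^2$, so we may pass to the limit law.

Put $\varphi(t)=\mathrm E\,\mathsf f(\sqrt t\,\xi)$. The heat equation gives $\varphi'(t)=\mathrm E(\nabla^2\mathsf f)(\sqrt t\,\xi)$. Rescaling $t$ by $V$ and integrating by parts,

$$D^\beta\langle\mathbb E\Psi^0\rangle\to\frac{\beta^{1+2\beta}(1+\beta)}{\Gamma(1+\beta)^2}\int_0^\infty t^{-2-\beta}\varphi(t)\,dt.$$

Let $k_c(t)=(1+ct)\ln(1+t)-t$. By symmetry between the components of $\xi$,

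$$\varphi(t)=\mathrm E\big[2k_1(t|\xi_1|^2)-k_{1/2}(t|\xi|^2)\big].$$

We have $\mathrm E|\xi_1|^{2+2\beta}=\Gamma(2+\beta)$, $\mathrm E|\xi|^{2+2\beta}=\Gamma(3+\beta)$, and

$$\int_0^\infty t^{-2-\beta}k_c(t)\,dt=\frac{\pi}{\sin\pi\beta}\Big(\frac c\beta-\frac1{1+\beta}\Big).$$

The limit is therefore $\frac12\beta^{2\beta-1}\Gamma(1-\beta)(1+\beta)(2+\beta+\beta^2)$. Since $bD\to2(1-\eta)\beta$, Eq. (8) gives the first formula. ∎

***Second regime: Nearly Perfect Permutations.***—Theorem 1 shows that no fixed error is compatible with a quadratic speed-up. To find the accuracy that is needed, we let $\eta$ depend on $D$.

**Theorem 2.** *In the same model, as $D\to\infty$, uniformly in $0<\eta\le1$,*

$$\frac S\aleph=D^{-\eta/2}+\frac{\ln(1/\eta)}{\ln(D/\eta)}+o(1).\tag{12}$$

*In particular, $S=\Theta(D^2)$ if and only if $\eta=O(1/\ln D)$.*

The two terms come from $I_p$ and $I_q$. The first vector is concentrated once $\eta\ll1/\ln D$, whereas the second needs polynomially small errors.

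*Proof.* It suffices to treat sequences along which $\eta$ converges. If the limit is positive, both sides vanish, by Eq. (10), or by Eq. (7) if the limit is 1. So let $\eta\to0$ and put $L=\ln(D/\eta)$. We may assume that $\ln D/L$ converges to some $\theta_*\in[0,1]$. By Eq. (7) we must show

$$\langle I_p\rangle=D^{-\eta/2}+o(1),\qquad\langle I_q\rangle\to1-\theta_*.$$

*Step 1: few coordinates are much smaller than $b$.* Take $a>0$, $j\ne k$ and $H=aG+n_j+n_k$. Let $f=\ln(\det H/\det G)$. Equation (5) gives

$$\mathcal A_bf=b\operatorname{Tr}R\,(Da+2-\operatorname{Tr}RJ)-2\kappa+4b.$$

If $s_1,s_2$ are the eigenvalues of $n_j+n_k$, then $\operatorname{Tr}RJ\le\sum_is_i/(a+s_i)+4a$. So $\mathcal A_bf\ge ba(\operatorname{Tr}R)^2-2\kappa$ for $D\ge4$. Since $\mathcal A_gf$ is bounded, stationarity gives $\Pr(\min_is_i\le a)\le Ca/b$.

Thus the fraction $\nu$ of pairs with $\min_is_i\le a$ has mean at most $Ca/b$. Let $\xi$ be any unit vector in $\operatorname{span}(\psi,\phi)$. Any two indices with $|\xi_j|^2\le a/2$ form such a pair, so

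$$\#\{j:|\xi_j|^2\le a/2\}\le1+D\sqrt\nu.\tag{13}$$

*Step 2: the first vector.* By Eqs. (2) and (4),

$$\mathcal Af(p_j)=b(1-Dp_j)f'+\big[bp_j(1-p_j)+2gp_j^2(1-2p_j+I_p)\big]f''.\tag{14}$$

Sum over $j$ and average. The choice $f=p^2$ gives $\langle\sum_jp_j^2(1-p_j)^2\rangle\le\alpha$. The choice $f=p^{1+\alpha}$ gives

$$\Big\langle\sum_jp_j^{1+\alpha}(2p_j-I_p)\Big\rangle=(1+\alpha)\langle p_1^\alpha\rangle+O(1/D).$$

The sum on the left differs from $I_p$ by

$$I_p\Big(1-\sum_jp_j^{1+\alpha}\Big)-2\sum_jp_j^2(1-p_j^\alpha).$$

Each of these two terms is at most $2\sum_jp_j^2(1-p_j)$, whose mean is at most $2\sqrt\alpha$.

Jensen's inequality gives $\langle p_1^\alpha\rangle\le D^{-\alpha}$. Equation (13) with $a=2b\eta$ gives $\langle p_1^\alpha\rangle\ge(1-o(1))(b\eta)^\alpha=(1-o(1))D^{-\alpha}$. Since $\alpha\sim\eta/2$, we obtain $\langle I_p\rangle=D^{-\eta/2}+o(1)$.

We also need the overlap $\Omega=\sum_jp_jq_j$. Taking $f=(p+b)\ln(p+b)$ in Eq. (14), and using $p^2/(p+b)\ge p-b$, gives

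$$2g\langle1-I_p\rangle\le\kappa\ln(1+1/b)+4g\kappa.$$

Since $q_j\le1-p_j$, we have $\Omega\le2(1-\max_jp_j)\le2(1-I_p)$. Hence

$$\langle\Omega\rangle\le C\kappa L.\tag{15}$$

*Step 3: a lower bound for the second vector.* Fix $\theta\in(\theta_*,1)$, so that $LDb^\theta\to0$. Put

$$s_j=q_j+b,\qquad Z=\sum_js_j^\theta\ge1,\qquad w_j=s_j^\theta/Z,\qquad d_j=p_j+\frac{b+p_j\Omega}{s_j}.$$

Insert $|m_jm_k^\dagger|^2=p_jp_k+q_jq_k+2\operatorname{Re}(\psi_j\bar\phi_j\bar\psi_k\phi_k)$ into Eq. (2). Cauchy–Schwarz gives

$$\sum_k\Big|\frac{\partial_kq_j}{s_j}-(\delta_{jk}-q_k)\Big|^2\le Cd_j,\qquad\frac{\mathcal A_gq_j}{4gs_j}=I_q-q_j+O\big(d_j+\sqrt{d_j}\big).$$

With $\bar d=\sum_jw_jd_j$, the chain rule yields

$$\frac{\mathcal A_g\ln Z}{2g\theta}=I_q-(1-\theta)-\theta\sum_jw_j^2+O\big(\bar d+\sqrt{\bar d}\,\big).$$

Using $w_j\le s_j^\theta$ and Jensen's inequality,

$$\bar d\le(\Omega+b)^\theta+Db^\theta+\Omega\,b^{\theta-1}.$$

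So $\langle\bar d\rangle\to0$ by Eq. (15). Since $\ln Z$ is concave in $q$, its $b$-drift is at most its first-order part:

$$\mathcal A_b\ln Z\le\theta b\sum_j\frac{w_j}{s_j}\le Db^\theta\to0.$$

Now $\langle\mathcal A\ln Z\rangle=0$ gives $\liminf\langle I_q\rangle\ge1-\theta$. Let $\theta\downarrow\theta_*$. If $\theta_*=1$ there is nothing to prove.

*Step 4: an upper bound for the second vector.* We may assume $\theta_*>0$. Fix $\theta\in(0,\theta_*)$, and let $\zeta\le1$ be the minimum of $D^{\theta-1}\sum_j|\xi_j|^{2\theta}$ over unit vectors $\xi\in\operatorname{span}(\psi,\phi)$. Apply Eq. (13) with $a=bx$, and Markov's inequality to the event $\nu>1/16$. This gives

$$\Pr\big(\zeta<\tfrac12(\kappa x/2)^\theta\big)\le Cx\qquad(x>0).$$

Since $D^{1-\theta}\eta^\theta\to\infty$, it follows that

$$\langle\ln^2(2/\zeta)\rangle\le C\ln^2(1/\eta),\qquad\zeta D^{1-\theta}\to\infty\ \text{in probability}.\tag{16}$$

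Put $\varepsilon=\sqrt\eta$, and define

$$t_k=\sum_j|\omega_{kj}/\psi_k|^{2\theta},\qquad\Phi=\ln\sum_k|\psi_k|^2t_k^\varepsilon.$$

The logarithm of the $k$th summand is $(1-\varepsilon\theta)\ln|\psi_k|^2+\varepsilon\ln\sum_j|\omega_{kj}|^{2\theta}$. This is plurisubharmonic, and hence so is $\Phi$. The function

$$f=\Phi-(1-\varepsilon\theta)\ln G_{11}-\varepsilon\theta\ln\det G$$

is bounded and depends only on the flag. Lemma 1 gives $\mathcal A_bf\ge-2\kappa$.

Introduce the probability weights $\pi_k=|\psi_k|^2t_k^\varepsilon e^{-\Phi}$ and $w_{kj}=|\omega_{kj}/\psi_k|^{2\theta}/t_k$. Since $\partial_kt_k=0$, we have

$$v_j:=\partial_j\Phi=\pi_j+\varepsilon\theta\sum_k\pi_kw_{kj}.$$

Using $\mathcal A_g\ln G_{11}=2gI_p$ and $\mathcal A_g\ln\det G=2g(I_p-I_q)$, a second differentiation gives

$$\frac{\mathcal A_gf}{2g}=\varepsilon\theta\Big[I_q-(1-\theta)-(1-\varepsilon)\theta\sum_{k,j}\pi_kw_{kj}^2\Big]-\sum_j(v_j-p_j)^2.\tag{17}$$

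At a frame, $(\omega_{kj}/\sqrt{r_k})_j$ is a unit vector in $\operatorname{span}(\psi,\phi)$. So $w_{kj}\le1/(\zeta D^{1-\theta})$. The double sum in Eq. (17) is at most 1, and so it vanishes in mean by Eq. (16). For the same reason,

$$\zeta D^{1-\theta}\le t_k\le(r_k/p_k)^\theta D^{1-\theta}.$$

Jensen's inequality gives $\sum_kp_k(r_k/p_k)^{\varepsilon\theta}\le2^\varepsilon$. Therefore $\pi_k\ge(\zeta/2)^\varepsilon p_k$, and $\sum_k|\pi_k-p_k|\le2\varepsilon\ln(2/\zeta)$. The last sum in Eq. (17) thus has mean $O(\varepsilon^2\ln^2(1/\eta))$.

The function $\mathcal Af$ is bounded below, so Lemma 1 gives $\langle\mathcal Af\rangle\le0$. Dividing by $2g\varepsilon\theta$,

$$\langle I_q\rangle\le1-\theta+o(1)+O\big(\varepsilon\ln^2(1/\eta)+\kappa/\varepsilon\big)=1-\theta+o(1).$$

Letting $\theta\uparrow\theta_*$ proves Eq. (12).

If $\eta\ln D$ is bounded, the first term of Eq. (12) stays bounded away from zero. Along any subsequence with $\eta\ln D\to\infty$, both terms vanish. This proves the last assertion. ∎

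We can now compare with Eq. (1). Theorem 2 gives the following limits.

| Size of the error | Limit of $S/\aleph$ |
|---|---|
| $\eta=x/\ln D$ | $e^{-x/2}$ |
| $\eta\ln D\to0$, with $\eta=D^{-o(1)}$ | $1$, the lower bound in Eq. (1) |
| $\eta=D^{-a}$, $a>0$ | $(1+2a)/(1+a)$ |
| $\eta$ smaller than every power of $1/D$ | $2$, the upper bound in Eq. (1) |

Half of the ideal speed-up therefore needs only slightly better than logarithmic accuracy. The whole of it needs accuracy beyond every power of $D$.

In summary, the two open-loop strategies of Ref. [2] are joined by a range of continuously varying exponents, which ends in a transition at $\eta=2/3$. The loss of the quadratic gain also affects the mean impurity. That quantity is at least $\exp(\mathrm E\ln\Delta)$, so its speed-up over the uncontrolled decay $e^{-\gamma t}$ is at most $4S$.

Our results concern the purity of the current state, which is what state preparation requires. They do not address retrodiction of the initial basis state. The limits are taken in the order frequent controls, long times, large dimension. Finite pulse spacing, and errors that are unknown to the filter, remain open.
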